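# Exact Blackwell optimality in POMDPs: finite memory and a sharp threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy is Blackwell optimal if it is optimal for every discount factor close enough to 1. Every finite Markov decision process has such a policy. For partially observable Markov decision processes (POMDPs), the approximate version of this statement has been known since 2002, but the exact version is poorly understood. A recent thesis proposes that an observable reset is enough to guarantee it.

We show that resets are not enough, and we identify the general obstruction. For arbitrary dynamics and almost every reward function, two action regions of a Blackwell optimal policy can touch only at a belief where both actions have the same reward and the same effect. As a consequence, almost every POMDP either has no Blackwell optimal policy, or has one that remembers only a bounded window of the past. We then determine how often each case occurs. For a uniformly random POMDP with state set $S$ and action set $A$, the probability that a Blackwell optimal policy exists tends to $|A|^{1-|S|}$ as the number of observations grows. In the limit, only the instances solved by a single constant action survive. Finally, for weakly persistent dynamics, we locate the number of observations at which Blackwell optimality disappears, up to a logarithmic factor.

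## 1 Introduction

Markov decision processes (MDPs) describe an agent that repeatedly acts on a random environment and collects rewards. Over an infinite horizon, the rewards are usually weighted by a discount factor $\gamma<1$, which the application rarely determines. Blackwell [2] showed that the choice eventually stops mattering: one policy is optimal for all $\gamma$ close to 1. This is the classical justification for solving a long-run problem by discounting.

In a partially observable MDP (POMDP), the agent sees only noisy signals of the state, and acts on its *belief* about that state. There are typically infinitely many reachable beliefs, so Blackwell's argument no longer applies. Policies that are $\varepsilon$-optimal for all large $\gamma$ still exist [3], and they can be taken to have finite memory [4].

Van Duijl [1], working towards a long-run theory of robust POMDPs, points out that exact Blackwell optimality is open already without model uncertainty. That thesis proposes a reset condition as sufficient, and asks for a wider class of POMDPs in which existence is guaranteed. For robust models it restricts the agent to finite-state controllers (FSCs). We show that these two topics are tied together: in almost every POMDP, only an FSC can be Blackwell optimal. Table 1 places our results in context.

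| Model | $\varepsilon$-Blackwell optimality | Blackwell optimality |
|---|---|---|
| Finite MDPs | Always [2] | Always [2] |
| POMDPs with resets | Always [3] | Can fail, and is undecidable (Section 5.1) |
| Almost all POMDPs | Always, by an FSC [4] | Only by a window policy (Theorem 5.4) |
| Random POMDPs, many observations | Always [3] | Limiting probability $\lvert A\rvert^{1-\lvert S\rvert}$ (Corollary 6.4) |

*Table 1: Existence of Blackwell optimal policies.*

**Contributions**

We first give a five-state POMDP that satisfies the reset condition of [1] and has no Blackwell optimal policy in the sense defined there.

We then prove our main structural result, Theorem 5.3, which holds for every transition and observation function. It implies that Blackwell optimal policies have finite memory in almost every POMDP (Theorem 5.4).

Finally, we use this structure to decide existence in typical instances. With a sufficiently rich set of observations, a Blackwell optimal policy exists essentially only when observing is useless (Theorem 6.3). If the next state depends on the past only with probability $\kappa$, the transition from existence to non-existence occurs at about $1/\kappa$ observations (Theorem 6.5).

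**Outline**

Section 2 reviews earlier work, and Sections 3 and 4 set up the tools and the model. Section 5 treats the structure of Blackwell optimal policies, and Section 6 their existence. Section 7 lists open questions, and Section 8 concludes.

## 2 Related work

For infinite state spaces, two notions carry Blackwell's name. The original one asks for a single threshold $\gamma_0$ above which the policy is optimal. It is the notion of [2] and of [1, Definition 4.2], and the one we study. It can fail in countable MDPs [5]. Dekker and Hordijk [6] and Hordijk and Yushkevich [7] therefore use a weaker notion, in which the threshold may depend on the initial state and on the competing policy. A weakly Blackwell optimal policy need not be optimal for any discount factor. For fully observable robust MDPs, see [8].

For POMDPs, the closest results are the approximate ones of [3] and [4], together with the average-reward optimality equation studied in [9]. Recent work shows how to approximate the long-run value under revealing or Doeblin conditions [10, 11]. None of these describes exactly Blackwell optimal policies.

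For a fixed discount factor, Sondik [12] showed that *finitely transient* policies, whose beliefs eventually avoid the decision boundaries, can be executed with finite memory. Theorem 5.4 shows that a separation property of this kind is generically *necessary* for Blackwell optimality. The loss caused by bounded memory is studied in [13, 14].

We borrow several ideas. Lemma 5.5 is potential-based reward shaping [15]. Deducing generic uniqueness from the differentiability of a convex value function is standard, as is the use of Birkhoff's contraction for filters [16]. The backward constructions of Section 6 adapt the blender argument of Bonatti and Díaz [17].

## 3 Preliminaries

### 3.1 Notation

We write $\Delta(S)$ for the simplex of distributions on $S$, $\mathbf e_s$ for its vertices, and $\Delta^\beta$ for the distributions whose entries are all at least $\beta$. Distributions are row vectors, and volumes in $\Delta(S)$ are normalised to total 1. The norm $\|\cdot\|$ is the $\ell_1$ norm, or the dual norm for linear forms. The entrywise product is $x\odot y$, the entrywise quotient is $x/y$, and $[x]=x/\|x\|$. The span of a function is $\operatorname{sp}(f)=\sup f-\inf f$. "Almost every" refers to Lebesgue measure.

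### 3.2 Two standard tools

For distributions $b,b'$ with the same support, the *Hilbert distance* is
$$d_H(b,b')=\log\max_{s,s'}\frac{b(s)\,b'(s')}{b(s')\,b'(s)},$$
with the maximum taken over that support. Its balls are convex, and $\|b-b'\|\le e^{d_H(b,b')}-1$.

**Proposition 3.1** (Birkhoff [18]). *A stochastic matrix whose entries are at least $p_{\min}>0$ contracts $d_H$ by a factor $\tau<1$ that depends only on $p_{\min}$.*

The next statement is the $\varepsilon$-net theorem, applied to simplices.

**Proposition 3.2** (Haussler and Welzl [19]). *There is a constant $C$, depending only on $|S|$, such that with probability tending to 1, $m$ independent uniform points of $\Delta(S)$ meet every simplex in $\Delta(S)$ of volume at least $C\log m/m$.*

## 4 The Model

### 4.1 POMDPs and policies

A POMDP is a tuple $(S,A,P,r,Z,O,b_0)$ with finite sets of states, actions and observations. We put $n=|S|$ and assume $n,|A|\ge2$. The initial state has distribution $b_0$. Action $a$ in state $s$ gives the unobserved reward $r(s,a)$, a next state $s'\sim P(s,a,\cdot)$, and an observation $z\sim O(s',\cdot)$. We call $O$ the *sensor*.

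Write $P_a$ for the transition matrix of $a$, and put $r_a=r(\cdot,a)$ and $O_z=O(\cdot,z)$. Observations with $O_z=0$ are ignored. The belief update is
$$F_{a,z}(b)=[(bP_a)\odot O_z].$$

A *policy* is a map $\pi:(AZ)^*\to\Delta(A)$. It *reaches* a history $h$ if $h$ has positive probability under $\pi$. We write $b_h$ for the belief after $h$, and $\pi[h]$ for the continuation of $\pi$ after $h$.

**Definition 4.1.** The *action region* $B_a(\pi)$ is the closure of
$$\{b_h:\ \pi\text{ reaches }h\text{ and }\pi(h)(a)>0\}.$$
The policy $\pi$ is *separated* if its action regions are pairwise disjoint. It is a *window policy* if, for some $k$, its action at every reached history is a deterministic function of the last $k$ action-observation pairs (or of the whole history, if that is shorter).

A window policy is a deterministic FSC.

### 4.2 Reward measures

Let $x_t(b,\pi)$ be the distribution of the state-action pair at time $t$, starting from belief $b$. Put
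$$x^\gamma(b,\pi)=\sum_{t\ge0}\gamma^t x_t(b,\pi),\qquad V_\gamma(b)=\max_\pi\,\langle r,x^\gamma(b,\pi)\rangle .$$
A maximiser is *$\gamma$-optimal at $b$*. It is *$I$-optimal at $b$* if this holds for all $\gamma\in I$. When $b=b_0$, we omit "at $b$".

**Definition 4.2.** A policy is *Blackwell optimal* if it is $(\gamma_0,1)$-optimal for some $\gamma_0<1$.

The Bellman equation reads $V_\gamma(b)=\max_aQ_\gamma(b,a)$, where
$$Q_\gamma(b,a)=br_a+\gamma W_\gamma(bP_a),\qquad W_\gamma(c)=\sum_z\|c\odot O_z\|\,V_\gamma([c\odot O_z]).\tag{1}$$
Both $V_\gamma$ and $W_\gamma$ are convex on $\Delta(S)$.

A policy is $\gamma$-optimal exactly when it uses only maximisers of $Q_\gamma(b_h,\cdot)$ at the histories $h$ it reaches [20]. Hence its continuations at these histories are optimal, and so is every deterministic selection from its support.

The deterministic policies form a compact space in the product topology, and $x^\gamma(b,\pi)$ is jointly continuous in $(\gamma,b,\pi)$. The instances that have an $I$-optimal policy therefore form a closed set, and those that have a Blackwell optimal policy form a Borel set.

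### 4.3 Positive transitions

We call $P$ *positive* if its smallest entry $p_{\min}$ is positive. The following estimates are of a familiar kind. We need them with constants that do not depend on the sensor.

**Lemma 4.3.** *Let $P$ be positive. There are $C$ and $\tau<1$, depending only on $p_{\min}$, with the following properties.*

*(a) Each $F_{a,z}$ contracts $d_H$ by $\tau$. Two beliefs that are updated by the same $k$ action-observation pairs end at distance at most $C\tau^k$. Also $\|bP_a^k-b'P_a^k\|\le C\tau^k$.*

*(b) If the rewards lie in $[0,1]$, then for every $\gamma$, the function $W_\gamma$ is $C$-Lipschitz on $\Delta^{p_{\min}}$, and $V_\gamma$ and $Q_\gamma(\cdot,a)$ are $C$-Lipschitz on $\Delta(S)$.*

*Proof.* Write $p=p_{\min}$. One multiplication by $P_a$ brings any two beliefs within Hilbert distance $2\log(1/p)$. Multiplication by $O_z$ does not increase this distance, so (a) follows from Proposition 3.1.

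For (b), note that $\operatorname{sp}(W_\gamma)\le\operatorname{sp}(V_\gamma)$. Given $c,c'\in\Delta^p$, we can write $c=pc'+(1-p)c''$ with $c''\in\Delta(S)$. Convexity gives $W_\gamma(c)-W_\gamma(c')\le(1-p)\operatorname{sp}(V_\gamma)$. By (1), $\operatorname{sp}(V_\gamma)\le1+(1-p)\operatorname{sp}(V_\gamma)$, so both spans are at most $1/p$.

The segment from $c'$ to $c$ can be prolonged by length $p$ inside $\Delta(S)$. Convexity now gives $W_\gamma(c)-W_\gamma(c')\le\|c-c'\|/p^2$. The remaining claims follow from (1). □

## 5 The structure of Blackwell optimal policies

### 5.1 A natural first approach

One might expect strong recurrence to restore Blackwell's theorem. The *reset condition* [1, Assumption 1] asks for a belief that is reached in one step with probability at least some $\delta>0$, from every reachable belief and under every action.

**Example 5.1.** Let $S=\{*\}\cup\{0,1\}^2$, $A=\{0,1\}$, $Z=\{*,0,1\}$ and $b_0=\mathbf e_*$.

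- Every step leads to $*$ with probability $1/2$. Otherwise, $*$ moves to $(\theta,0)$ with $\theta$ a fair bit, and $(\theta,i)$ moves to $(\theta,a)$ under action $a$.
- The state $*$ emits $*$. The state $(\theta,i)$ emits 1 with probability $(2+\theta)/4$, and 0 otherwise.
- The rewards are $r(*,a)=0$ and $r((\theta,i),a)=4\theta i-a$.

The reset condition holds with $\delta=1/2$. The actions influence neither the resets, nor $\theta$, nor the observations. If the posterior probability of $\theta=1$ is $\xi$, the advantage of action 1 over action 0 is therefore $2\gamma\xi-1$.

After $j$ ones and $k$ zeros since the last reset, $\xi/(1-\xi)=3^j/2^{j+k}$. These numbers are dense in $(0,\infty)$. So for any $1/2<\gamma<\gamma'<1$, some observation sequence of positive probability gives $1/(2\gamma')<\xi<1/(2\gamma)$. After that sequence, $\gamma$-optimality requires action 0 and $\gamma'$-optimality requires action 1. No policy is optimal for two different discount factors in $(1/2,1)$.

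Thus Theorems 6.1 and 6.13 of [1] do not hold under the definition given there. Their proofs invoke [7], which concerns the weak notion. The example does not contradict the weak version of these theorems.

**Proposition 5.2.** *It is undecidable whether a POMDP with rational data that satisfies the reset condition has a Blackwell optimal policy.*

*Proof.* By [21], no algorithm distinguishes the probabilistic automata that accept some word with probability above $3/4$ from those that accept every word with probability at most $1/4$.

Insert such an automaton into Example 5.1, keeping the reset probability $1/2$ at every step. The state $*$ now leads to the initial state of the automaton, and all automaton states emit one new observation. The actions are the letters and an action *claim*. In the automaton, a letter performs its transition and gives reward 0. Claiming gives $10$ in an accepting state and $-10$ elsewhere, and leads to $(\theta,0)$ with $\theta$ a fair bit. In the states $(\theta,i)$, *claim* acts as 1 and the letters act as 0.

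The best expected discounted reward between a claim and the next reset lies in $[0,4]$. If no word is accepted with probability above $1/4$, a claim is worth at most $-5+4<0$, so never claiming is Blackwell optimal. In the other case the value is positive, so every optimal policy enters the states $(\theta,i)$ with positive probability. The argument of Example 5.1 then applies. □

### 5.2 Blackwell optimality forces finite memory

In Example 5.1, the reachable beliefs accumulate on a decision boundary that moves with $\gamma$. Our main result shows that such accumulation is almost always fatal. We call a policy *interval optimal* if it is $I$-optimal for some interval $I\subset(0,1)$ of positive length. Every Blackwell optimal policy is interval optimal.

**Theorem 5.3.** *Fix any $S,A,P,Z,O$ and $b_0$. For almost every $r\in\mathbb R^{S\times A}$, every interval optimal policy $\pi$ is deterministic at the histories it reaches, and*
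$$b\in B_a(\pi)\cap B_{a'}(\pi)\quad\Longrightarrow\quad br_a=br_{a'}\ \text{ and }\ bP_a=bP_{a'}.$$

Some exception of this kind is necessary. If all $P_a$ are equal, the myopic policy is optimal for every $\gamma$, and its action regions may touch. The following assumption excludes this.

**Assumption A.** *For all $a\ne a'$, at most one belief $b$ satisfies $bP_a=bP_{a'}$.*

It holds whenever each $P_a-P_{a'}$ has rank $n-1$, and thus for almost every $P$.

**Theorem 5.4.** *Let $P$ be positive and satisfy Assumption A, and let $O$ and $b_0$ be arbitrary. For almost every $r$, every Blackwell optimal policy is a separated window policy. In particular, almost every POMDP has a Blackwell optimal policy if and only if it has a Blackwell optimal deterministic FSC.*

The proof compares rewards that are equivalent at one discount factor and inequivalent at the others. We first collect three helper lemmas, then prove a stability property, and finally derive both theorems.

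### 5.3 Helper lemmas

For $\varphi\in\mathbb R^S$, define the rewards $u(s,a)=\varphi(s)$ and $w(s,a)=(P_a\varphi)(s)$. For $p=(p_1,p_2)\in\mathbb R^2$, put
$$r^p=r+p_1w+p_2u.$$

**Lemma 5.5.** *If $p_1+\gamma p_2=q_1+\gamma q_2$, then $r^p$ and $r^q$ have the same $\gamma$-optimal policies at every belief.*

*Proof.* For every policy, $\langle w,x_t\rangle=\langle u,x_{t+1}\rangle$. Hence $\langle u,x^\gamma\rangle=b\varphi+\gamma\langle w,x^\gamma\rangle$, and
$$\langle r^p,x^\gamma\rangle=\langle r+(p_1+\gamma p_2)w,\;x^\gamma\rangle+p_2\,b\varphi .$$
The last term does not depend on the policy. □

**Lemma 5.6.** *Let $I\subset(0,1)$ be a compact interval and let $\lambda>0$. There is $\theta>0$ such that, for every belief $b$ and all deterministic policies $\sigma,\sigma'$ with different first actions, the set*
$$\{\gamma\in I:\ \|x^\gamma(b,\sigma)-x^\gamma(b,\sigma')\|\le\theta\}$$
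*has measure less than $\lambda$.*

*Proof.* Otherwise, take counterexamples with $\theta\to0$ and pass to a limit $(b,\sigma,\sigma')$. The differences converge uniformly on $I$. The limiting difference is therefore at most any given positive number on a set of measure at least $\lambda$, so it vanishes on a set of measure at least $\lambda$. But it is a power series in $\gamma$, and its constant term is nonzero because the first actions differ. □

Call $\gamma$ *good* for $r$ if, for every possible history $h$, the value $V_\gamma(b_h)$ is differentiable at $r$ as a function of the reward. Call $r$ *regular* if almost every $\gamma$ is good for it.

**Lemma 5.7.** *Almost every $r$ is regular. If $\gamma$ is good for $r$, then all policies that are $\gamma$-optimal at $b_h$ have the same vector $x^\gamma(b_h,\cdot)$.*

*Proof.* The value is convex in the reward, so it is differentiable almost everywhere. There are countably many histories, and Fubini's theorem gives the first claim. For the second, the vector $x^\gamma$ of an optimal policy is a subgradient, and hence equals the gradient. □

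### 5.4 Proving the theorems

The main step shows that an interval optimal policy survives a perturbation of the state rewards. The difficulty is that one size of perturbation must work for infinitely many histories.

**Proposition 5.8.** *Fix a compact interval $I\subset(0,1)$ of positive length, and $\varphi\in\mathbb R^S$. For almost every $r$, every deterministic policy that is $I$-optimal for $r$ is also $I$-optimal for $r+tu$, for all sufficiently small $|t|$.*

*Proof.* Let $K$ be the Borel set of regular rewards that have an $I$-optimal policy, and put $E(r)=\{p:r^p\in K\}$. Let $N$ be the set of $r\in K$ for which $0$ is not a density point of $E(r)$. By Lebesgue's density theorem, for each $r$ we have $r^p\notin N$ for almost every $p$. Fubini's theorem and translation invariance show that $N$ is null.

Fix $r\in K\setminus N$ and write $E=E(r)$. For each $p\in E$, choose a deterministic policy $\pi_p$ that is $I$-optimal for $r^p$, taking $\pi_0$ to be the given policy.

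*First step: constants.* For $p,q\in\mathbb R^2$ with $p_2\ne q_2$, let $\gamma(p,q)$ be the solution of $p_1+\gamma p_2=q_1+\gamma q_2$. Let $D$ be the closed disc of radius $\delta$ around 0, and let $I'$ be the middle third of $I$. There is $c>0$, depending only on $I$, such that for all $p\in D$ the set
$$C(p)=\{q\in D:\ |q_2-p_2|\ge c\delta,\ \gamma(p,q)\in I'\}$$
has area at least $2c\delta^2$. Indeed, the condition $\gamma(p,q)\in I'$ defines a double cone with apex $p$. By compactness and scaling, this cone covers at least a fixed fraction of $D$. The excluded strip has area at most $4c\delta^2$.

All maps $\gamma\mapsto x^\gamma(b,\sigma)$ have a common Lipschitz constant $L$ on $I$. Take $\theta$ from Lemma 5.6 with $\lambda=c/4$. Choose $0<\zeta\le\min(1,c/2)$ such that $4\zeta/c\le|I|/3$ and $8L\zeta/c\le\theta$.

Since 0 is a density point, we can now choose $\delta$ so small that $D\setminus E$ has area below $c\delta^2$, and every point of $D$ lies within $\zeta\delta/3$ of $E\cap D$. Any two points of $E\cap D$ are then joined by a chain in $E\cap D$ with steps of length at most $\zeta\delta$.

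*Second step: nearby policies agree.* Suppose that every $\pi_q$ with $q\in E\cap D$ reaches the history $h$, and write $X_q(\gamma)=x^\gamma(b_h,\pi_q[h])$. Let $p,p'\in E\cap D$ be at distance at most $\zeta\delta$. We show that $\pi_p(h)=\pi_{p'}(h)$.

For $q\in C(p)\cap E$, put $\gamma=\gamma(p,q)$ and $\gamma'=\gamma(p',q)$. Then
$$(\gamma'-\gamma)(q_2-p_2')=(p_1'-p_1)+\gamma(p_2'-p_2).$$
Hence $|\gamma'-\gamma|\le4\zeta/c$, and $\gamma'\in I$.

The rewards $r^p$ and $r^{p'}$ are regular. So for almost every such $q$, the factor $\gamma$ is good for $r^p$ and $\gamma'$ is good for $r^{p'}$. By Lemma 5.5, the policy $\pi_q[h]$ is $\gamma$-optimal at $b_h$ for $r^p$, and $\gamma'$-optimal at $b_h$ for $r^{p'}$. Lemma 5.7 gives $X_p(\gamma)=X_q(\gamma)$ and $X_{p'}(\gamma')=X_q(\gamma')$. Therefore
$$\|X_p(\gamma)-X_{p'}(\gamma)\|\le2L|\gamma-\gamma'|\le\theta .$$

Let $J$ be the set of $\gamma\in I$ with $\|X_p(\gamma)-X_{p'}(\gamma)\|\le\theta$. We have shown that $\{q\in D:\gamma(p,q)\in J\}$ has area at least $c\delta^2$. Its section at height $q_2$ has length at most $|q_2-p_2|\,|J|$, so its area is at most $4\delta^2|J|$. Thus $|J|\ge c/4$, and Lemma 5.6 forces $\pi_p(h)=\pi_{p'}(h)$.

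*Third step: induction.* By following chains, we see that all $\pi_q$ with $q\in E\cap D$ choose the same action at $h$. None of the constants depends on $h$. By induction on its length, all these policies agree with $\pi_0$ at every history that $\pi_0$ reaches.

So $\pi_0$ is $I$-optimal for every $r^q$ with $q\in E\cap D$. The rewards for which $\pi_0$ is $I$-optimal form a convex set, and the convex hull of $E\cap D$ contains a neighbourhood of 0. This neighbourhood contains $(0,t)$ for small $|t|$. □

*Proof of Theorem 5.3.* Let $r$ be regular and lie outside the null sets of Proposition 5.8, for all intervals with rational endpoints and all indicator functions $\varphi$ of single states. Let $\pi$ be $I$-optimal. By shrinking $I$, we may assume that it is compact with rational endpoints.

Suppose that $\pi$ used two actions at a reached history $h$. Then two deterministic policies with different first actions would be $I$-optimal at $b_h$. By Lemma 5.7 they would have the same $x^\gamma$ for almost all $\gamma\in I$, contradicting Lemma 5.6. So we may treat $\pi$ as deterministic.

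Let $b\in B_a(\pi)\cap B_{a'}(\pi)$. Take two sequences of reached histories whose beliefs tend to $b$, and at which $\pi$ plays $a$ and $a'$ respectively. Along subsequences, the continuations converge to policies $\sigma$ and $\sigma'$ that start with $a$ and $a'$.

Write $u_s$ for the reward that indicates state $s$. By Proposition 5.8 and continuity, both $\sigma$ and $\sigma'$ are $I$-optimal at $b$ for every reward $r+tu_s$ with $|t|$ small. Hence $x^\gamma(b,\sigma)-x^\gamma(b,\sigma')$ is orthogonal to $r$ and to every $u_s$, for all $\gamma\in I$. The same then holds for each coefficient of this power series. The coefficient of $\gamma^0$, paired with $r$, gives $br_a=br_{a'}$. The coefficient of $\gamma^1$, paired with the $u_s$, gives $bP_a=bP_{a'}$. □

*Proof of Theorem 5.4.* For each pair $a\ne a'$, at most one belief has $bP_a=bP_{a'}$. For that belief, $br_a=br_{a'}$ holds only on a hyperplane of rewards. So by Theorem 5.3, for almost every $r$, every Blackwell optimal policy is separated.

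Its action regions are then disjoint compact sets, so they are at distance at least some $\rho>0$ from each other. Choose $k$ with $C\tau^k<\rho$ in Lemma 4.3(a). Two reached histories that end in the same $k$ pairs have beliefs at distance less than $\rho$, and so receive the same action. The last claim of the theorem follows from Fubini's theorem. □

### 5.5 A different approach

Theorem 5.4 keeps the dynamics fixed, which we need in Section 6. If the dynamics may vary too, a shorter argument gives an explicit exceptional set.

For deterministic $\sigma,\sigma'$, let $M(\sigma,\sigma')$ be the $n\times n$ matrix with entries
$$M_{s,t}=\langle r,\;x_t(\mathbf e_s,\sigma)-x_t(\mathbf e_s,\sigma')\rangle,\qquad s\in S,\ 0\le t<n .$$
Only finitely many such matrices occur.

**Proposition 5.9.** *Suppose that $P$ is positive and that $M(\sigma,\sigma')$ is invertible whenever the first actions differ. Then every Blackwell optimal policy is a window policy. The invertibility condition fails only on a proper algebraic subset of the parameters $(P,O,r)$.*

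*Proof.* Suppose that two action regions meet at $b$. As above, we obtain deterministic $\sigma,\sigma'$ with different first actions that are both optimal at $b$ on an interval. Comparing coefficients gives $bM(\sigma,\sigma')=0$, which is excluded. So the policy is separated, and hence a window policy.

It remains to show that no determinant vanishes identically. Let all states emit the same observation, so that $\sigma$ and $\sigma'$ become action sequences $(a_j)$ and $(a_j')$. Take $S=\{0,\dots,n-1\}$. Under action $a$, a state $i\ge1$ moves to $i-1$ with probability $y_{a,i}$ and otherwise stays. State 0 is absorbing and has reward $y_{a,0}$. All other rewards are 0.

Then $M_{s,t}=0$ for $s>t$, and
$$M_{t,t}=\prod_{j=0}^ty_{a_j,t-j}-\prod_{j=0}^ty_{a'_j,t-j}.$$
Since $a_0\ne a_0'$, each diagonal entry is a nonzero polynomial in the $y_{a,i}$. □

## 6 Existence of Blackwell optimal policies

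Throughout this section, $r$ is uniformly distributed on $[0,1]^{S\times A}$. We write $\mathsf{Bw}$ for the event that a Blackwell optimal policy exists.

### 6.1 Rich sensors

Put $y_z=[O_z]$. This is the posterior that observation $z$ produces from the uniform prior.

**Definition 6.1.** A sensor is *$\eta$-rich* if every convex subset of $\Delta(S)$ of volume at least $\eta$ contains some $y_z$.

**Lemma 6.2.** *Let $|Z|=m$, and let the rows of $O$ be independent and uniform on $\Delta(Z)$. With probability tending to 1 as $m\to\infty$, the sensor is $(C\log m/m)$-rich, where $C$ depends only on $n$.*

*Proof.* Write $O(s,z)=\xi_{s,z}/\Sigma_s$, where the $\xi_{s,z}$ are independent standard exponential variables and $\Sigma_s=\sum_z\xi_{s,z}$. The points $[\xi_{\cdot,z}]$ are independent and uniform on $\Delta(S)$. Every convex set of positive volume contains a simplex with a fixed fraction of that volume, so Proposition 3.2 gives the claim for these points.

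The $y_z$ are their images under $y\mapsto[y/\Sigma]$. This bijection of $\Delta(S)$ preserves convexity, and its Jacobian tends to 1 uniformly, in probability. □

Let $\mathsf{Triv}$ be the event that some constant action is average optimal in the fully observable MDP $(S,A,P,r)$. This event does not involve the sensor.

**Theorem 6.3.** *Let $P$ be positive and satisfy Assumption A, and let each $P_a$ be invertible. As $\eta\to0$, the probability that exactly one of $\mathsf{Bw}$ and $\mathsf{Triv}$ occurs tends to 0, uniformly over all $\eta$-rich sensors and all $b_0$.*

**Corollary 6.4.** *Fix $S$, $A$ and $b_0$, and draw $r$ and all rows of $P$ and $O$ independently and uniformly. Then*
$$\lim_{|Z|\to\infty}\Pr(\mathsf{Bw})=|A|^{1-|S|}.$$

*Proof of Theorem 6.3.* Let $\alpha^a_\gamma=\sum_t\gamma^tP_a^tr_a$ be the value vector of the constant action $a$, and put
$$\operatorname{adv}_\gamma(a)=\max_{s,\;a'\ne a}\big(r_{a'}-r_a+\gamma(P_{a'}-P_a)\alpha^a_\gamma\big)(s).$$
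As $\gamma\to1$, this converges to the number $\operatorname{adv}(a)$ obtained by replacing $\gamma\alpha^a_\gamma$ with the bias vector of $a$. Since $P$ is positive, the constant action $a$ is average optimal in the MDP exactly when $\operatorname{adv}(a)\le0$ [20, Chapter 8]. Almost surely, $\operatorname{adv}(a)\ne0$.

If $\operatorname{adv}(a)<0$, then the constant action $a$ is Blackwell optimal in the MDP, and hence in the POMDP. It therefore suffices to show, for each fixed $\theta>0$, that
$$\Pr\big(\mathsf{Bw}\text{ and }\min_a\operatorname{adv}(a)>\theta\big)\to0.\tag{2}$$

Fix $\varepsilon\in(0,1)$. Let $N_\gamma$ be the set of rewards for which, at every belief, at least two actions satisfy $Q_\gamma(b,a)\ge V_\gamma(b)-\varepsilon$. Below, the constants $c$ and $C$ depend only on $P$, and no choice of constant depends on $\gamma$, $r$, $O$ or $b_0$.

*First step: $\Pr(N_\gamma)\le C\varepsilon$.* Let $v(r)=(1-\gamma)V_\gamma(b_0)$, and let $\mathbf 1_a$ be the reward that indicates action $a$. An optimal policy uses some action $a$ with discounted frequency at least $1/|A|$. So $v(r+t\mathbf 1_a)\ge v(r)+t/|A|$ for $t>0$.

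If $r\in N_\gamma$, the agent can avoid $a$ altogether at a loss of at most $\varepsilon$ per step. So $v(r-t\mathbf 1_a)\ge v(r)-\varepsilon$. With $t=2|A|\varepsilon$, we obtain
$$v(r+t\mathbf 1_a)+v(r-t\mathbf 1_a)-2v(r)\ge\varepsilon .$$
Along any line in direction $\mathbf 1_a$, the function $v$ is convex with slopes in $[0,1]$. The left-hand side is therefore nonnegative, with integral at most $t^2$ along that line. Markov's inequality, Fubini's theorem and a sum over $a$ give the claim.

*Second step: one action takes over the simplex.* Suppose that $r\notin N_\gamma$ and that $\pi$ is separated and $\gamma$-optimal. At some belief, one action $a$ beats all others by more than $\varepsilon$. By Lemma 4.3(b), there are $\bar b\in\Delta^{c\varepsilon}$ and $\rho=\rho(P,\varepsilon)>0$ such that $a$ is the only optimal action within Hilbert distance $3\rho$ of $\bar b$.

Let $H$ be the Hilbert ball of radius $\rho$ around $\bar b$. Let $\beta>0$ be small enough, in terms of $P$ and $\varepsilon$, that $H\subset\Delta^\beta$.

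We claim that for $\eta$ small in terms of $P,\varepsilon,\beta$, every $y\in\Delta^\beta$ equals $F_{a,z}(b)$ for some $z$ and some $b\in H$. This equation is equivalent to $bP_a=[y/y_z]$. Since $P_a$ is invertible, $HP_a$ contains a Hilbert ball around $\bar bP_a$ of some radius $\rho'(P,\varepsilon)>0$. So it is enough that $y_z$ lies within Hilbert distance $\rho'$ of $[y/(\bar bP_a)]$. This ball is convex, and its centre ranges over a compact subset of the interior of $\Delta(S)$. Its volume is thus bounded below, and richness proves the claim. In the same way, some observation takes $b_0$ into $H$ under the first action of $\pi$. So $\pi$ reaches a belief $b\in H$.

Now fix $y^0\in\Delta^\beta$. Applying the claim repeatedly, we find $y^1,y^2,\ldots\in H$ and observations $z_j$ with $y^{j-1}=F_{a,z_j}(y^j)$. Start from $b$, which is within Hilbert distance $2\rho$ of $y^k$, and feed the observations $z_k,\dots,z_1$. Each has positive probability, since $P$ is positive.

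By Lemma 4.3(a), the belief stays within $2\rho$ of $y^k,\dots,y^1$ in turn. It thus stays within $3\rho$ of $\bar b$, and $\pi$ plays $a$ each time. The final belief is within $2\rho\tau^k$ of $y^0$. Letting $k\to\infty$ shows that the action regions of $\pi$ cover $\Delta^\beta$.

These regions are closed and disjoint, the set $\Delta^\beta$ is connected, and $\bar b$ can lie only in $B_a(\pi)$. Hence $\Delta^\beta\subset B_a(\pi)$. By Lemma 4.3(b), the gap $g(b)=V_\gamma(b)-Q_\gamma(b,a)$ satisfies $0\le g\le C\beta$ on all of $\Delta(S)$.

*Third step: that action is almost optimal in the MDP.* Let $U(b)=V_\gamma(b)-b\alpha^a_\gamma$. This function is $C$-Lipschitz, by Lemma 4.3(b) applied also to the model with the single action $a$. Let $\mathcal K$ be the transition operator of the belief under action $a$. Then $U=g+\gamma\mathcal KU$, so
$$\operatorname{sp}(U)\le2kC\beta+\operatorname{sp}(\mathcal K^{2k}U).$$
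Up to an error $C\tau^k$, the belief at time $2k$ is a function of the last $k$ observations. The distribution of these observations depends on the initial belief $b$ only through $bP_a^k$. Lemma 4.3(a) therefore gives $\operatorname{sp}(\mathcal K^{2k}U)\le C\tau^k$.

For every state $s$ and action $a'$,
$$(r_{a'}+\gamma P_{a'}\alpha^a_\gamma)(s)+\gamma\min U\le Q_\gamma(\mathbf e_s,a')\le V_\gamma(\mathbf e_s)\le\alpha^a_\gamma(s)+\gamma\max U+C\beta .$$
So $\operatorname{adv}_\gamma(a)\le C(k\beta+\tau^k)$. By choosing first $k$ and then $\beta$, we make this at most $\theta$.

*Conclusion.* Let $\eta$ be small enough for these choices. By Theorem 5.4, almost every $r$ in the event (2) has a separated policy that is $\gamma$-optimal for all $\gamma$ near 1. For $\gamma$ near 1, it also has $\min_a\operatorname{adv}_\gamma(a)>\theta$. The second and third steps then force $r\in N_\gamma$ for all $\gamma$ near 1. By Fatou's lemma along a sequence $\gamma\to1$, the event has probability at most $C\varepsilon$. Since $\varepsilon$ was arbitrary, (2) follows. □

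*Proof of Corollary 6.4.* Almost every $P$ satisfies the hypotheses of Theorem 6.3. By Lemma 6.2 and dominated convergence, the limit is $\Pr(\mathsf{Triv})$.

Different stationary deterministic policies of the MDP have different stationary state-action distributions. So almost surely exactly one of them is average optimal. The distribution of $(P,r)$ is invariant under permuting the actions at each state separately, so this policy is uniform on $A^S$. Exactly $|A|$ of these $|A|^{|S|}$ policies are constant. □

### 6.2 A sharp threshold

We now ask how many observations it takes to destroy Blackwell optimality. Fix a transition function $T$ that satisfies Assumption A and
$$T_a(s,s)+T_a(s',s')\ne T_a(s,s')+T_a(s',s)\qquad\text{for all }a\text{ and }s\ne s'.\tag{3}$$
Almost every $T$ qualifies. For $0<\kappa\le1/2$, put
$$P(s,a,s')=\frac{1-\kappa}{n}+\kappa\,T(s,a,s').$$
The state thus follows $T$ with probability $\kappa$, and is otherwise redrawn uniformly.

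**Theorem 6.5.** *Consider a sequence of such POMDPs in which $\kappa\to0$.*

*(a) If $\kappa|Z|\to0$, then $\Pr(\mathsf{Bw})\to1$.*

*(b) If the sensors are $\eta$-rich and $\eta/\kappa\to0$, then $\Pr(\mathsf{Bw})\to|A|^{1-n}$.*

By Lemma 6.2, part (b) applies to uniformly random sensors as soon as $\kappa|Z|/\log|Z|\to\infty$. The threshold is therefore $1/\kappa$ up to a logarithm, for every fixed number of states.

Covering the simplex as in Section 6.1 would take on the order of $\kappa^{1-n}$ observations. We avoid this by following only the decision boundary backwards in time.

*Proof.* Let $\nu$ be the uniform distribution. By (1) and Lemma 4.3(b),
$$Q_\gamma(b,a)=\gamma W_\gamma(\nu)+br_a+f_a(b),\tag{4}$$
where $f_a$ has supremum norm and Lipschitz constant $O(\kappa)$, uniformly in $\gamma$ and the sensor. Moreover, $F_{a,z}(b)=\Phi_a(y_z,b)$, where
$$\Phi_a(y,b)=y+\kappa\,\frac{y\odot(\omega-\langle y,\omega\rangle\mathbf 1)}{1+\kappa\langle y,\omega\rangle},\qquad\omega=n\,bT_a-\mathbf 1.\tag{5}$$
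The fraction is a smooth function of $(y,b,\kappa)$.

*Part (a).* After observation $z$, the belief is within $O(\kappa)$ of $y_z$. Suppose that for every $y\in\{b_0\}\cup\{y_z:z\in Z\}$, the numbers $yr_a$ differ pairwise by more than a sufficiently large multiple of $\kappa$. By (4), playing the best action for $b_0$ at first, and the best action for $y_z$ after $z$, is then optimal for every $\gamma$. The variables $yr_a$ are independent for different $a$, and each has density at most $n$. So the supposition fails with probability $O(\kappa|Z|)$.

*Part (b).* With probability $|A|^{1-n}$, one action has the strictly highest reward in every state. By (4), that action is optimal everywhere once $\kappa$ is small.

For almost every other $r$, we show that far enough along the sequence no window policy is $\gamma$-optimal, for any $\gamma$. Each $P$ is positive and satisfies Assumption A, so Theorem 5.4 and dominated convergence then finish the proof. From here on, constants may depend on $r$ and $T$.

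*First step: an edge of the simplex.* Choose states $s,s'$ with different, unique, best immediate actions. Let $a$ be the best action in $s$, and put $\mathbf d=\mathbf e_{s'}-\mathbf e_s$. Let $y^\circ$ be the last point on the edge from $\mathbf e_s$ to $\mathbf e_{s'}$ at which $a$ maximises the immediate reward. For almost every $r$, exactly one other action $a'$ ties with $a$ there, and $\mathbf d(r_{a'}-r_a)>0$. Let $y^*$ be the midpoint of $\mathbf e_s$ and $y^\circ$.

Write $\mathcal N(y)$ for the set of beliefs within distance $\rho$ of $y$. For small $\rho$ and $\kappa$, equation (4) shows that $a$ is the only optimal action on $\mathcal N(y^*)$. On $\mathcal N(y^\circ)$, the optimal action is $a'$ or $a$, according to the sign of
$$G_0=Q_\gamma(\cdot,a')-Q_\gamma(\cdot,a).$$

Write $\Phi=\Phi_a$. At $\kappa=0$, the fraction in (5) is affine in $b$. For $\bar y\in\{y^\circ,y^*\}$, its linear part is
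$$v\mapsto n\,\bar y(s)\bar y(s')\big((vT_a)(s')-(vT_a)(s)\big)\,\mathbf d=\mu\,\lambda(v)\,\mathbf d .$$
By (3), we can normalise the linear form $\lambda$ so that $\lambda(\mathbf d)=1$, and then $\mu=\mu(\bar y)\ne0$.

By smoothness, there is a constant $C_0$, independent of $\rho$, with the following property. For each $y\in\mathcal N(\bar y)$ there is a linear map $J_y$ such that, with $v=b-b'$,
$$\Phi(y,b)-\Phi(y,b')=\kappa\mu\,(J_yv+e),\qquad\|J_yv-\lambda(v)\mathbf d\|\le C_0\rho\|v\|,\qquad\|e\|\le C_0\kappa\|v\|.\tag{6}$$

Put $\ell_0(v)=v(r_{a'}-r_a)/\mathbf d(r_{a'}-r_a)$ and $L=\max(\|\ell_0\|,2\|\lambda\|+2)$. Fix $\rho$ so small that also $(2L+1)C_0\rho\le1/16$, and so that $y^\circ$ and $y^*$ are more than $\rho$ away from both ends of the edge. Put $t_0=\rho/8$.

For a constant $K\ge8LC_0$, call a continuous function $G$ on $\mathcal N(\bar y)$ a *cut at $\bar y$* if it has the following two properties.

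1. There is a linear form $\ell$ with $\ell(\mathbf d)=1$ and $\|\ell\|\le L$, such that $G(b)>G(b')$ whenever $\ell(b-b')>K\kappa\|b-b'\|$.
2. $G(\bar y-t_0\mathbf d)<0<G(\bar y+t_0\mathbf d)$.

By (4), we can fix $K$ so that $G_0$ is a cut at $y^\circ$ for all small $\kappa$.

*Second step: cuts can be pulled back.* We claim that the following holds once $\kappa$ and $\eta/\kappa$ are small. For every cut $G$ at $\bar y$, there is an observation $z$ such that $F_{a,z}$ maps $\Delta(S)$ into $\mathcal N(\bar y)$, and $G'=\operatorname{sign}(\mu)\,G\circ F_{a,z}$ is a cut at $y^*$.

By property 2, $G$ vanishes at a point $\hat b$ of the edge within $\rho/4$ of $\bar y$. The point $\hat y=[\hat b/(y^*P_a)]$ lies on the edge, is within $O(\kappa)$ of $\hat b$, and satisfies $\Phi(\hat y,y^*)=\hat b$. For a small constant $\zeta\le\rho/4$, chosen below, consider the convex set
$$\{y\in\Delta(S):\ \|y-\hat y\|\le\zeta,\ \ |\ell(y-\hat y)|\le\zeta\kappa\}.$$
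Its volume is at least a constant times $\kappa$. Indeed, the coordinates outside $\{s,s'\}$ can range over a small box of fixed size, and each choice leaves an interval of length of order $\zeta\kappa$ in direction $\mathbf d$. So the set contains some $y_z$. By (5), $F=F_{a,z}$ maps $\Delta(S)$ into $\mathcal N(\bar y)$.

To verify property 1 for $G'$, write $J=J_{y_z}$. By (6), $|\ell(J\mathbf d)-1|\le1/16$. Hence $\ell'=(\ell\circ J)/\ell(J\mathbf d)$ satisfies $\ell'(\mathbf d)=1$ and $\|\ell'\|\le L$.

Suppose that $\ell'(v)>K\kappa\|v\|$ for $v=b-b'$. Then $X=\ell(Jv)>K\kappa\|v\|/2$. By (6), $|\lambda(v)|\le X+LC_0\rho\|v\|$, and so $\|Jv+e\|\le2X+\|v\|/8$ for small $\kappa$. If also $K\kappa\le1/4$, then
$$\ell(Jv+e)-K\kappa\|Jv+e\|\ \ge\ \frac X2-\Big(LC_0+\frac K8\Big)\kappa\|v\|\ >\ 0 .$$
Property 1 for $G$ now gives $G'(b)>G'(b')$.

To verify property 2, let $t=\pm t_0$. By (5) and (6),
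$$F(y^*+t\mathbf d)-\hat b=(y_z-\hat y)+\kappa\mu t\,J\mathbf d+O(\kappa\zeta+\kappa^2).$$
This vector has norm $O(\zeta+\kappa)$, and $\ell$ takes the value $\kappa\big(\mu t\,\ell(J\mathbf d)+O(\zeta+\kappa)\big)$ on it. Choose $\zeta$, and then $\kappa$, small enough in terms of $K$ and $|\mu|t_0$. Since $G(\hat b)=0$, property 1 for $G$ shows that $G(F(y^*+t\mathbf d))$ has the sign of $\mu t$. None of these choices depends on $G$, so the claim is proved.

*Third step: no window is long enough.* Starting from $G_0$ and iterating the claim, we obtain observations $z_1,z_2,\dots$ such that
$$G_k=\pm\,G_0\circ F_{a,z_1}\circ\dots\circ F_{a,z_k}$$
is a cut at $y^*$ for every $k\ge1$. The map $F_{a,z_1}$ takes values in $\mathcal N(y^\circ)$, and all the later ones take values in $\mathcal N(y^*)$.

Let $\pi$ be $\gamma$-optimal. By richness and (5), after one step $\pi$ reaches beliefs $b^+$ and $b^-$ within $t_0/(2L)$ of $y^*+2t_0\mathbf d$ and $y^*-2t_0\mathbf d$, respectively. Both lie in $\mathcal N(y^*)$, and properties 1 and 2 give $G_k(b^-)<0<G_k(b^+)$.

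From each of these beliefs, feed the observations $z_k,\dots,z_1$. Until the last observation arrives, the belief remains in $\mathcal N(y^*)$, so $\pi$ plays $a$. The two final beliefs lie in $\mathcal N(y^\circ)$, and $G_0$ has opposite signs at them. Thus $\pi$ chooses different actions after two reached histories with the same last $k$ pairs. Since $k$ was arbitrary, $\pi$ is not a window policy. □

## 7 Discussion

Several questions remain open.

Theorem 5.4 gives a necessary condition. We have not shown that an FSC solving the average-reward optimality equation is generically Blackwell optimal. We also do not know whether the logarithm in the threshold for random sensors can be removed.

Our limits keep the number of states fixed. A heuristic computation suggests that, for uniformly random POMDPs with many states, the threshold lies near $|Z|=\sqrt{|S|}$. We have no proof of this.

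Our negative results concern the original notion of Blackwell optimality. Whether almost every POMDP has a weakly Blackwell optimal policy, in the sense of [7], is a separate question.

Finally, a POMDP is a robust POMDP whose uncertainty set is a single point. No condition of rectangularity or definability on that set can therefore guarantee Blackwell optimality among all policies, in contrast to the fully observable case [8]. It would be interesting to know whether Theorem 5.4 has a robust counterpart.

## 8 Conclusion

Under partial observability, exact Blackwell optimality depends on whether the reachable beliefs stay away from the decision boundaries. Observable resets do not ensure this. In almost every POMDP, a Blackwell optimal policy must be a window policy, so restricting the search to finite-state controllers loses nothing.

For weakly persistent dynamics, such a policy usually exists when observations are few. Once the sensor is rich, it exists essentially only when a single action is optimal even under full observation. For a uniformly random instance, this happens with probability $|A|^{1-|S|}$.
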